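# Hierarchical Label Queries with k-d Trees: Cells Behave Like Nearest-Neighbor Balls on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical labeling procedures save queries when nearby points tend to share a label, provided the partitioning tree keeps nearby points together. We ask whether the textbook data-dependent tree, the k-d tree with cyclic median splits, does so.

We show that it does on every data set, after one random rotation of the axes. For most points $x$, and at all levels simultaneously, a cell with $k$ points contains the ball of the $k/\beta$ nearest neighbors of $x$ and lies in the ball of its $\beta k$ nearest neighbors. In fixed dimension, $\beta$ is polylogarithmic in the sample size and in the ratio of the largest to the smallest distance. No density, manifold or doubling condition is needed. We deduce that exact nearest-neighbor search takes polylogarithmic time on most queries, and that labeling with k-d trees competes with the best cover of the data by balls, up to $n^{o(1)}$ factors in any ambient dimension.

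## 1. Introduction

We are given $n$ unlabeled points in $\mathbb R^D$ and wish to label nearly all of them correctly while paying for few labels. The cluster assumption makes this plausible: most points should agree with their neighbors. Dasgupta and Hsu (2008) and Urner et al. (2013) exploit it by descending a hierarchical partition and labeling a whole cell as soon as a few queries suggest that it is pure.

Kpotufe, Urner and Ben-David (2015) extended the analysis to partitions built from the sample, in order to cover practical trees such as k-d trees. Their bound involves two properties of the tree: the rate at which its cells shrink, and a function $\Gamma$ measuring how often its cells are impure. The cluster assumption, however, concerns neighborhoods, whereas the procedure sees only cells. This leaves a basic question:

> Are the cells of a k-d tree neighborhoods of the points they contain?

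With fixed axes the answer is no, even for a planar grid. With random axes the difficulty is that the same $D$ directions are reused all the way down. After the first $D$ levels there is no fresh randomness, and every cell already depends on the direction in which it will be cut. Nothing in the rule corrects a cell that has become long and thin.

We prove that one random rotation nevertheless makes the answer yes, for every data set.

### Background and Overview of Results

The k-d tree is due to Bentley (1975). The classical explanation of its speed (Friedman et al., 1977) treats the density as locally constant and the cells as roughly cubical. Worst-case guarantees have been obtained by changing the splitting rule to control cell shapes (Arya et al., 1998; Dickerson et al., 2000). Bazzani and Dasgupta (2026) analyze nearest-neighbor search and expected cell diameters for k-d trees on random samples.

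Another line of work adds randomness at every node. For data of doubling dimension $d$, Dasgupta and Freund (2008) halve cell diameters in $O(d\log d)$ levels, using fresh directions and randomly displaced cuts; see also Dhesi and Kar (2010). Vempala (2012) obtains the same rate for a rotated k-d tree in high dimension, again with displaced cuts. These are the results that Kpotufe et al. (2015) use. Related search guarantees for randomized trees appear in Dasgupta and Sinha (2013) and Ram and Sinha (2019).

Our main result, Theorem 4, concerns the unmodified median rule. Write $B_k(x)$ for the ball of the $k$ nearest neighbors of $x$. For most $x$, every cell $C$ on the path to $x$, with $k$ points say, satisfies

$$B_{k/\beta}(x)\subset C\subset B_{\beta k}(x).$$

The comparison is two-sided and local, so the data may have different dimensions at different places and scales. It has three consequences.

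- **Clusterability** under the tree is determined by the nearest-neighbor structure of the data.
- **Tree growth** has the optimal exponent. On data of covering dimension $d$, most level-$l$ cells have data diameter $n^{o(1)}2^{-l/d}$. A separate argument makes this uniform in $D$. Our labeling rate accordingly has $d$ where the earlier one has $O(d\log d)$.
- **Exact search** by ordinary backtracking takes polylogarithmic time on most queries in fixed dimension, including for singular distributions.

The proof rests on one observation. If a cell is much narrower along some axis than the neighborhoods of its points, then these points are almost uniformly distributed along that axis. For uniformly distributed points, any cut doubles the expected reciprocal width, wherever it is placed. Neighborhood radii typically shrink at least that fast, so a narrow cell does not become much narrower relative to them.

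The uniformity comes from a second moment over directions, in the tradition of the projection theorem of Marstrand (1954) and its proof by Kaufman (1968). We need it for boxes chosen after the directions are known.

## 2. Preliminaries

Throughout, $X\subset\mathbb R^D$ has $n\ge8$ points, $D\ge2$, and $\log$ is to base 2. We scale $X$ and choose an integer $S\geq 1$ so that

$$2^{-S}<\|x-y\|\le1\qquad\text{for all distinct }x,y\in X.$$

Thus $S$ is essentially the number of bits of precision. For a confidence parameter $0<\delta<1$, put

$$M\triangleq 2S\log n/\delta .$$

Informal statements assume that $S$ is polylogarithmic in $n$.

### 2.1. Rotated k-d trees

The *frame* is a uniformly random orthonormal basis, and $x_j$ denotes the $j$th coordinate of $x$ in it. A *box* is a product of half-open intervals $[a_j,b_j)$ in these coordinates.

**Definition 1 (Balanced k-d tree)** *The root, at level 0, is a cube of side 2 containing $X$. Each level-$l$ cell is cut into two boxes orthogonally to axis $1+(l\bmod D)$, down to level $L=\lfloor\log n\rfloor-3$. Put $k_l=n2^{-l}$. The tree is **balanced** if every level-$l$ cell holds between $k_l/4$ and $4k_l$ points. We write $C_l(x)$ for the level-$l$ cell containing $x$.*

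The median tree is balanced, since almost surely no coordinates tie. Our geometric results hold for any balanced tree, however its thresholds depend on the data and the frame.

### 2.2. Properties of the data

**Definition 2 (Neighborhoods)** *Let $B(x,r)$ be the closed Euclidean ball, and $\nu(x,r)=|X\cap B(x,r)|$. For $x\in X$, let $B_k(x)$ be the smallest closed ball centered at $x$ that holds at least $k$ points of $X$. In particular $B_k(x)=\{x\}$ for $k\le1$. For $k>n$ set $B_k(x)=\mathbb R^D$.*

Given $X$, the labels are independent, and $x$ has label 1 with probability $\eta(x)$. Fix a target error $0<\epsilon<1$.

**Definition 3 (Clean sets)** *A set is **clean** if $\eta\le\epsilon/4$ at all its data points, or $\eta\ge1-\epsilon/4$ at all its data points.*

## 3. Labeling Procedure

Algorithm 1 uses a purity test like that of Kpotufe et al. (2015), but it rebuilds the tree on the points that remain unlabeled. These points form an irregular set that depends on earlier answers, which is one reason to want a theorem for arbitrary data.

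**Algorithm 1** Labeler$(X,\epsilon,\delta)$

Set $Z=X$, $s=\lceil12\ln(4n/\delta)/\epsilon\rceil$ and $p=\lceil8\ln(4n/\delta)\rceil$. For $l=0,1,2,\dots$, perform the following pass $p$ times.

1. If $|Z|<8s2^l$, query all of $Z$ and stop.
2. Build the median k-d tree of $Z$ to level $l$, in a fresh random frame.
3. In each level-$l$ cell, query $s$ points of $Z$, drawn uniformly without replacement. If some label disagrees with at most $\epsilon s/2$ of the answers, assign it to the cell's other points of $Z$.
4. Remove all queried or labeled points from $Z$.

## 4. Results

### 4.1. Shape of the cells

In the next two theorems, probability is over the frame and a uniformly random $x\in X$, independent of the tree. The letter $c$ denotes absolute constants.

**Theorem 4 (Cells are neighborhoods)** *Let $\beta=M^{cD^3}$. For every $X$ and every balanced k-d tree, with probability at least $1-\delta$,*

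$$B_{k_l/\beta}(x)\subset C_l(x)\subset B_{\beta k_l}(x)\qquad\text{for all }0\le l\le L .$$

The proof is in Section 6. We have not optimized the exponent $cD^3$, and the bound is not meant as a numerical estimate at practical sample sizes.

When $D$ is large we can still compare the tree with any cover by balls, of arbitrary and unequal radii.

**Theorem 5 (Comparison with any cover)** *Let $\Lambda=M^{c\min\{D^3,(\log n)^{6/7}\}}$. Let $B(z_1,r_1),\dots,B(z_N,r_N)$ be fixed balls covering $X$, and let $l\le L$ satisfy $2^l\ge\Lambda N$. For every balanced k-d tree, with probability at least $1-\delta$,*

$$X\cap C_l(x)\subset B(z_i,\Lambda r_i)\quad\text{for some }i.$$

For constant $\delta$ and polylogarithmic $S$, the factor $\Lambda$ is polylogarithmic in fixed dimension and is $n^{o(1)}$ uniformly over all dimensions. The proof is in Appendix A.

### 4.2. Error and label query bounds

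**Theorem 6** *For every labeling of $X$, with probability at least $1-\delta$, Algorithm 1 mislabels at most $\epsilon n$ points. It never makes more than $n$ queries.*

*Let $\Lambda$ be the factor of Theorem 5 for confidence parameter $1/16$. Fix any cover of $X$ by $N$ balls $B(z_i,r_i)$, and let $b$ be the number of points lying in some $B(z_i,\Lambda r_i)$ that is not clean. With probability at least $1-\delta$, the number of queries is at most*

$$c\,\Lambda N\,\frac{\log^2(n/\delta)}{\epsilon}+4b .$$

The cover may be chosen with knowledge of $X$ and $\eta$, and the algorithm does not know it. No condition on the VC dimension of the cells is required. The proof is in Appendix B.

## 5. Instantiation of results

### 5.1. Clusterability and tree growth

Let $\Gamma_T(l)$ be the fraction of points whose level-$l$ cell is not clean, a sample analogue of the function $\Gamma$ of Kpotufe et al. (2015). Let $\Gamma_{\rm nn}(k)$ be the fraction of points $x$ for which $B_k(x)$ is not clean. Subsets of clean sets are clean, so Theorem 4 gives, for every $\eta$,

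$$\Gamma_{\rm nn}(k_l/\beta)-\delta\;\le\;\mathbb E\,\Gamma_T(l)\;\le\;\Gamma_{\rm nn}(\beta k_l)+\delta .$$

**Corollary 7** *Suppose that $X$ can be covered by $O(r^{-d})$ balls of radius $r$, for every $r\le1$.*

*(i) For each $l\le L$, with probability at least $1-\delta$, the set $X\cap C_l(x)$ has diameter $O(\Lambda^{1+1/d}2^{-l/d})$.*

*(ii) Suppose also that $n\epsilon\ge1$ and that, for all $r$, the expected number of points $x$ with $B(x,r)$ not clean is $O(nr^\alpha)$. With $\delta=1/n$, the expected number of queries of Algorithm 1 is*

$$O\big(\Lambda^{1+\alpha}\log^2 n\big)\cdot n\,(n\epsilon)^{-\alpha/(d+\alpha)} .$$

**Proof** For (i), apply Theorem 5 with $r$ a large constant times $(\Lambda2^{-l})^{1/d}$. The claim is trivial if $r>1$. For (ii), apply Theorem 6 with $r=(n\epsilon)^{-1/(d+\alpha)}$. For every point $x$ counted by $b$, the ball $B(x,2\Lambda r)$ is not clean. ■

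The exponent in (i) is optimal for any partition into $2^l$ cells, as a $d$-dimensional grid shows. For deterministic labels, the hypothesis of (ii) follows from Probabilistic Lipschitzness with exponent $\alpha$.

At $n=\epsilon^{-2}$, the bound in (ii) is $n^{1+o(1)}\epsilon^{\alpha/(d+\alpha)}$. Theorem 11 of Kpotufe et al. (2015), instantiated with randomized k-d trees, has $O(d\log d)$ in place of $d$. A hierarchy built from metric nets would also give exponent $d$. The corollary shows that plain median cuts match it.

### 5.2. Nearest-neighbor search

**Corollary 8** *Let $\mu$ be a distribution on $\mathbb R^D$ such that, with probability at least $1-\delta$, a rescaled sample of size $2n$ satisfies the distance condition of Section 2. Build the rotated median tree on $n$ samples, and draw an independent query from $\mu$. With probability at least $1-5\delta$, the ball centered at the query and reaching its nearest sample point lies in a cell with at most $M^{O(D^3)}$ sample points.*

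Here the root is all of $\mathbb R^D$, as usual in search. Backtracking finishes that cell before leaving it, and then discards every other branch. It therefore returns the exact nearest neighbor after visiting $M^{O(D^3)}$ nodes.

The condition on $\mu$ holds with $S=O(\log(n/\delta))$ whenever $\mu$ has bounded support and $\sup_x\mu(B(x,r))=O(r^a)$ for some $a>0$.

**Proof** Regard the query as one of $n$ further independent points, and pool the two samples. Let $M$ and $\beta$ refer to the pooled set. If $n<M\beta$, the root suffices. Otherwise let $l$ be the deepest level with $k_l\ge M\beta$.

Boxes in a given frame have VC dimension $2D$. By the relative VC bounds (see Kpotufe et al., 2015, Lemma 13), with probability at least $1-\delta$, every box holds at most twice as many new points as old ones, plus $O(D\log(n/\delta))$. Down to level $l$, each cell then holds between $k/2-1$ and $3k$ pooled points, where $k$ is the pooled average at its level.

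Continuing with pooled medians, and clipping to a root cube, gives a balanced tree for the pooled set. If the VC event fails, use the pooled median tree instead.

By Theorem 4 and symmetry among the new points, the inner inclusion fails at the query with probability at most $2\delta$. When it holds, the level-$l$ cell contains a ball around the query with at least $2M$ pooled points. By exchangeability, the $\lceil 2M\rceil-1$ nearest other points are all new with probability at most $2^{1-2M}\le\delta$. ■

### 5.3. Necessity of the hypotheses

*The rotation is needed.* Take the grid $\{(a,a'/m):1\le a,a'\le m\}$, with $m$ a power of two and $n=m^2$. In the standard frame, each cell of 16 points spans four columns, while $B_m(x)$ meets only one. The outer inclusion fails at every point unless $\beta>\sqrt n/16$.

*Polynomial dependence on $S$ is needed.* Let $n$ and $g$ be powers of two, with $4\le g\le n/4$. On a line, place $n/g$ equally spaced points in each interval $[8^{-i},2\cdot8^{-i}]$, $1\le i\le g$. Then $S=O(g+\log n)$.

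In almost every frame, a cell of size $2n/g$ consists of groups $i-1$ and $i$, with $i$ even. If $i\le g/2$, a point of group $i$ has more than $n/2$ points closer to it than group $i-1$. So a quarter of all points require $\beta>g/4$.

*Polynomial dependence on $1/\delta$ is needed.* For equally spaced points on a line, those near a cut force $\beta=\Omega(1/\delta)$ when $n\gg1/\delta$.

We do not know whether the factor $\log n$ in $M$ is necessary.

## 6. Analysis of the cell shapes in Theorem 4

The central step is Lemma 12, which shows that points with large neighborhoods cannot concentrate in thin slices of their cells. Lemma 13 accumulates this information down the tree.

If $D>\log n$, then $\beta>n$ and the theorem is trivial. So assume $D\le\log n\le M$.

Let $K\ge8$ be a power of two, to be fixed at the end, and put $P=K^{10}$. Call a quantity **negligible** if it is at most $M^{O(D)}n/K$, with an absolute implied constant. A sum of $M^{O(D)}$ negligible quantities is negligible.

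**Lemma 9** *If $\omega$ is uniform on the unit sphere of $\mathbb R^m$, $J$ is a set of coordinates, and $a_j>0$, then*
$$\mathbb P(|\omega_j|\le a_j\text{ for all }j\in J)\le2\prod_{j\in J}2\sqrt m\,a_j .$$

**Proof** Write $\omega=g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|\le\sqrt{2m}$ is independent of $\omega$ and has probability at least $1/2$. Together with the stated event, it implies $|g_j|\le a_j\sqrt{2m}$ for $j\in J$. These last events are independent, with probabilities at most $2\sqrt m\,a_j$. ■

Let $\tau$ be the largest power of two not exceeding $2^{-S}\delta/(8D^{3/2}n^2)$. Let $\Omega$ be the event that distinct data points differ by at least $\tau$ in every coordinate. Lemma 9 and a union bound give $\mathbb P(\Omega)\ge1-\delta/2$.

Every cell holds at least two points. On $\Omega$, its side lengths, rounded down to powers of two, therefore belong to $\mathcal W=\{\tau,2\tau,4\tau,\dots,2\}$, a set of size $O(M)$.

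Define $\phi(t)=\max\{0,1-|t|\}$ and $\psi(t)=2\phi(t)-\phi(t-1)-\phi(t+1)$. The function $\psi$ is bounded by 2, vanishes outside $[-2,2]$, and has integral zero.

**Lemma 10 (Cancellation)** *Fix an axis $j$, lengths $v>0$ and $v_h>0$ for $h\ne j$, and a vector $z$ of norm $r\ge4v$. Over the random frame,*

$$\Big|\mathbb E\,\psi(z_j/v)\prod_{h\ne j}\phi(z_h/v_h)\Big|\le D^{O(D)}\Big(\frac vr\Big)^3\prod_{h\ne j}\min\Big\{1,\frac{v_h}r\Big\}.$$

**Proof** The variable $t=z_j/r$ has density $f(t)=c_D(1-t^2)^{(D-3)/2}$, where $c_D\le\sqrt D$. The other coordinates are $r\sqrt{1-t^2}\,\omega_h$, with $\omega$ independent of $t$ and uniform on the unit sphere of $\mathbb R^{D-1}$. Put

$$F(t)=\mathbb E_\omega\prod_{h\ne j}\phi\big(r\sqrt{1-t^2}\,\omega_h/v_h\big),\qquad \pi=\mathbb P\big(|\omega_h|\le2v_h/r\text{ for all }h\ne j\big).$$

For $|t|\le1/2$, the product vanishes outside the event defining $\pi$. On that event, each factor differs from its value at $t=0$ by at most $2t^2$. Hence $0\le F(t)\le\pi$ and $|F(t)-F(0)|\le2Dt^2\pi$. Also $|f(t)-f(0)|\le D^{3/2}t^2$ in this range.

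Since $\psi$ integrates to zero, the expectation in the lemma equals

$$\int_{|t|\le2v/r}\psi(rt/v)\,\big[f(t)F(t)-f(0)F(0)\big]\,dt .$$

Its absolute value is at most $96D^{3/2}(v/r)^3\pi$. Now bound $\pi$ by Lemma 9, using the coordinates with $v_h<r$. ■

We will twice use the following **vertex property**. If a box $C$ meets a box $R$, and each side of $C$ is at least as long as the corresponding side of $R$, then $C$ contains a vertex of the closure of $R$. This is checked one coordinate at a time. In particular, at most $2^D$ disjoint such boxes $C$ meet $R$.

**Lemma 11 (Counting)**

*(a) All but a negligible number of points $x\in X$ satisfy*

$$\nu(x,\rho)\le K(\rho/r)^D\nu(x,r)\quad\text{for all powers of two }r\le\rho. \tag{1}$$

*(b) Fix $k>0$ and powers of two $w_1,\dots,w_D$. Call $x\in X$ **crowded** if, for some $\rho\in\{1,\frac12,\dots,2^{1-S}\}$,*

$$\nu(x,\rho)\prod_h\min\{1,w_h/\rho\}>Pk .$$

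*Take any family of disjoint boxes, each with $h$th side at least $w_h$ for all $h$, and each holding at most $4k$ points. Its union contains a negligible number of crowded points.*

**Proof** Tile space by cubes $Q$ of side $\rho$, and let $3Q$ be the concentric cube of side $3\rho$. Then $\nu(x,\rho)\le|X\cap3Q|$ for $x\in Q$, and $\sum_Q|X\cap3Q|=3^Dn$.

(a) It suffices to treat the at most $(S+1)^2$ pairs with $2^{-S}\le r\le\rho\le1$. Divide $Q$ into at most $(2\sqrt D\rho/r)^D$ cubes of diameter at most $r$. A small cube containing a point that violates (1) holds at most $(r/\rho)^D|X\cap3Q|/K$ points. So each pair $(r,\rho)$ has at most $(6\sqrt D)^Dn/K$ violating points.

(b) Fix $\rho$ and put $\theta=\prod_h\min\{1,w_h/\rho\}$. Divide $Q$ into $1/\theta$ boxes with sides $\min\{\rho,w_h\}$. By the vertex property, $Q$ holds at most $2^{D+2}k/\theta$ points of the union. If one of them is crowded at scale $\rho$, then $k/\theta<|X\cap3Q|/P$. Summing over $Q$ and $\rho$ gives at most $4S6^Dn/P$ points. ■

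Being crowded is a property of distances alone, so it does not depend on the frame.

**Lemma 12 (Thin slices)** *Fix a level $l$, an axis $j$, a power of two $W\le1$, and a set $G\subset X$, all independent of the frame. Suppose that $\nu(x,PW)\le k_l/P$ for all $x\in G$.*

*Let $I_C$ be the $j$th side of a level-$l$ cell $C$. Call $C$ **wide** if $|I_C|\ge W/K$, and define its excess by*

$$\operatorname{ex}(C)=\sup_{I}\Big(\big|\{x\in G\cap C:x_j\in I\}\big|-\frac{|I|}{\min\{|I_C|,W\}}\,|G\cap C|\Big),$$

*where $I$ ranges over the subintervals of $I_C$, including the empty one. Then $\mathbb E\big[\mathbb 1_\Omega\sum_{C\text{ wide}}\operatorname{ex}(C)\big]$ is negligible.*

**Proof** Put $k=k_l$ and $v=W/K^2$. On $\Omega$, sort the wide cells into $M^{O(D)}$ classes according to their rounded side lengths $(w_h)_{h\ne j}\in\mathcal W^{D-1}$. It suffices to treat one fixed vector $(w_h)_{h\ne j}$.

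Set $w_j=v$, and let $G'$ consist of the points of $G$ that are not crowded. This set is deterministic. By Lemma 11(b), at a negligible cost in the total excess of the class, we may replace $G$ by $G'$.

Shift the system of dyadic grids by an independent uniform vector in $[0,2)^D$. All grid intervals and grid boxes below belong to this shifted system.

*Step 1: from excess to differences of adjacent slices.* Fix a cell $C$ of the class. For an interval $I$, let $g(I)$ count the points of $G'$ with $x_j\in I$ whose other coordinates lie in the corresponding sides of $C$. Let $e_C$ be the maximum of $|g(J)-g(J+v)|$ over grid intervals $J$ of length $v$ that meet $I_C$.

Put $m=\min\{|I_C|,W\}/v$, so that $K\le m\le K^2$. Only intervals $I$ shorter than $mv$ can have positive excess. Extend such an $I$ to an interval $I^+\subset I_C$ of length $mv$.

At least $m-2$ grid intervals of length $v$ lie in $I^+$, so one of them has count at most $|G'\cap C|/(m-2)$. Any other such grid interval meeting $I^+$ exceeds that count by at most $(m+2)e_C$. At most $|I|/v+2$ of them meet $I$. Therefore

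$$g(I)\le\frac{|I|/v+2}{m-2}\,|G'\cap C|+(m+2)^2e_C\le\Big(\frac{|I|}{mv}+\frac8K\Big)|G'\cap C|+4K^4e_C .$$

The total excess of the class is thus at most

$$8n/K+4K^4\sum_Ce_C. \tag{2}$$

*Step 2: removing the dependence on the tree.* Let $\mathcal B$ be the family of grid boxes whose $j$th side has length $v$ and whose other sides have lengths $v_h\in\mathcal W$ with $v_h\le w_h$. For $R\in\mathcal B$, let $R'$ be its translate by $v$ along axis $j$, and put

$$\Delta(R)=|G'\cap R|-|G'\cap R'| .$$

Consider the side of $C$ along an axis $h\ne j$. Take the grid intervals of length $\tau$ that meet it, and discard an end interval if it contains a data coordinate outside the side. On $\Omega$, each such interval holds at most one data coordinate. The remaining union therefore holds exactly the same data coordinates as the side. It splits into $O(M)$ dyadic grid intervals of length at most $w_h$, each meeting the side.

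Taking products, $e_C$ is at most a sum of $M^{O(D)}$ terms $|\Delta(R)|$, over distinct boxes $R\in\mathcal B$ that meet $C$. By the vertex property, each box is used by at most $2^D$ cells. There are at most $2^l$ cells, so Cauchy–Schwarz gives

$$\sum_Ce_C\le M^{O(D)}\Big(2^l\sum_{R\in\mathcal B}\Delta(R)^2\Big)^{1/2}. \tag{3}$$

The right side does not involve the tree.

*Step 3: the second moment.* Fix one of the $M^{O(D)}$ shapes in $\mathcal B$. Two numbers at distance $a$ share a randomly shifted grid interval of length $v_h$ with probability $\phi(a/v_h)$. Expanding the square and averaging over the shift, the sum of $\Delta(R)^2$ over boxes of this shape becomes

$$\sum_{x,y\in G'}\psi\Big(\frac{x_j-y_j}v\Big)\prod_{h\ne j}\phi\Big(\frac{x_h-y_h}{v_h}\Big).$$

Now average over the frame, and fix $x\in G'$. The points $y$ within distance $Pv$ contribute at most $2k/P$, by the hypothesis on $G$.

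Divide the other points into $S$ shells $\rho/2<\|x-y\|\le\rho$. By Lemma 10, and because $x$ is not crowded, each shell contributes at most

$$D^{O(D)}P^{-2}\,\nu(x,\rho)\prod_{h=1}^D\min\{1,w_h/\rho\}\le D^{O(D)}k/P .$$

Hence $\mathbb E\sum_{R\in\mathcal B}\Delta(R)^2\le M^{O(D)}nk/P$. Since $2^lk=n$, inequality (3) and Jensen's inequality give

$$\mathbb E\Big[\mathbb 1_\Omega\sum_Ce_C\Big]\le M^{O(D)}n/K^5 .$$

Substituting in (2) completes the proof. ■

Write $t_l=\lfloor l/D\rfloor$.

**Lemma 13 (Distance to the faces)** *Fix a level $m\le L$ and a power of two $r$. Let $G$ be the set of $x\in X$ such that*

$$\nu(x,r2^{t_m-t_l})\le k_l/P\quad\text{for all }l\le m. \tag{4}$$

*Let $V$ count the points $x\in G$ with $B(x,r/(2PK^2))\not\subset C_m(x)$. Then $\mathbb E[\mathbb 1_\Omega V]$ is negligible.*

**Proof** We may assume that $G$ is nonempty. Then (4) at $l=0$ gives $r2^{t_m}<1$.

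Fix an axis $j$. Put $W_0=r2^{t_m}/P$. Let $W_{l+1}=W_l/2$ if level $l$ is cut orthogonally to axis $j$, and $W_{l+1}=W_l$ otherwise. There are $t_l$ or $t_l+1$ such cuts above level $l$, so

$$PW_l\le r2^{t_m-t_l}\qquad\text{and}\qquad W_m\ge r/(2P).$$

Lemma 12 therefore applies to $G$ at every level $l\le m$, with $W=W_l$.

Give a level-$l$ cell $C$ the weight $\Phi(C)=W_l/(K|I_C|)$ if it and all its ancestors are wide, and the weight 1 otherwise. All weights are at most 1. Put

$$\Sigma_l=\sum_{C\text{ at level }l}|G\cap C|\,\Phi(C).$$

We have $\Sigma_0\le n/K$. This sum is unchanged by cuts orthogonal to other axes, and by cuts of cells that are not wide or have an ancestor that is not wide.

Consider any other cut, of a level-$l$ cell $C$. Each child $C'$ satisfies

$$\Phi(C')=\min\Big\{1,\frac{W_l}{2K|I_{C'}|}\Big\},\qquad |G\cap C'|\le\frac{|I_{C'}|}{\min\{|I_C|,W_l\}}|G\cap C|+\operatorname{ex}(C).$$

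In the product, the width of the child cancels. The two children together contribute at most

$$\frac{W_l\,|G\cap C|}{K\min\{|I_C|,W_l\}}+2\operatorname{ex}(C)\le|G\cap C|\Big(\Phi(C)+\frac1K\Big)+2\operatorname{ex}(C).$$

Thus $\Sigma_{l+1}\le\Sigma_l+n/K+2\sum_{C\text{ wide}}\operatorname{ex}(C)$. By Lemma 12, $\mathbb E[\mathbb 1_\Omega\Sigma_m]$ is negligible. At most $\Sigma_m$ points of $G$ lie in level-$m$ cells that are not wide.

In a wide level-$m$ cell, at most $2|G\cap C|/K+2\operatorname{ex}(C)$ points of $G$ lie within $W_m/K^2$ of the two faces orthogonal to axis $j$. The total over cells is again negligible in expectation on $\Omega$. Since $W_m/K^2\ge r/(2PK^2)$, summing over $j$ proves the lemma. ■

### 6.1. Proof of Theorem 4

Put $\beta_1=K^{20D}$. Discard the points that violate (1). Also discard those counted by Lemma 13 for any level $m$ and any $r\in\{2^{-S},\dots,\frac14,\frac12\}$. On $\Omega$, the expected number of discarded points is negligible.

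**Inner inclusion.** Let $x$ be a remaining point. If $k_m<\beta_1$, then $B_{k_m/\beta_1}(x)=\{x\}$ and there is nothing to prove. Otherwise let $r$ be the largest power of two with

$$\nu(x,r)\le k'\triangleq k_m/(2^DPK).$$

Since $1\le k'<n$, we have $2^{-S}\le r\le1/2$. For $l\le m$, inequality (1) gives

$$\nu(x,r2^{t_m-t_l})\le K2^{D(t_m-t_l)}k'\le K2^{m-l+D}k'=k_l/P .$$

So $x$ satisfies (4). Put $r_m(x)=r/(2PK^2)$. By Lemma 13, inequality (1), and the maximality of $r$,

$$B(x,r_m(x))\subset C_m(x),\qquad \nu(x,r_m(x))\ge\frac{\nu(x,2r)}{K(4PK^2)^D}\ge\frac{k_m}{\beta_1}. \tag{5}$$

This proves the inner inclusion with factor $\beta_1$.

**Outer inclusion.** Define $u$ by $2^u=K\beta_1$. We show that, $Du$ levels further down, the cell of $x$ usually fits inside the ball in (5).

Fix $m$ with $m+Du\le L$, which ensures $k_m\ge\beta_1$. Fix a level-$m$ cell $C$, an axis $j$, and one of the $S$ possible values $\rho$ of $r_m(x)$. Let $H$ be the set of remaining points of $C$ with $r_m(x)=\rho$.

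Take a maximal subset of $H$ with pairwise distances greater than $2\rho$. The corresponding balls in (5) are disjoint and lie in $C$, so there are at most $4\beta_1$ of them. The $j$th coordinates of $H$ therefore lie in at most $4\beta_1$ intervals of length $4\rho$.

Suppose that $x\in H$ and that the $j$th side of $C_{m+Du}(x)$ has length at least $\rho/D$. This side contains a multiple of $\rho/D$ within distance $\rho/D$ of $x_j$. So the cell meets one of at most $4\beta_1(4D+3)$ hyperplanes orthogonal to axis $j$.

At each cut orthogonal to axis $j$, such a hyperplane enters only one child. As in Bentley's analysis of partial-match queries, it therefore meets at most $2^{(D-1)u}$ descendants of $C$ at level $m+Du$. Together these hold at most $4k_m2^{-u}$ points. Hence at most $16(4D+3)k_m/K$ points of $H$ have so long a side.

The sum over $C$, $j$, $\rho$ and $m$ is negligible, and we discard these points too. For every point that remains,

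$$C_{m+Du}(x)\subset B(x,r_m(x))\subset C_m(x).$$

The middle ball holds at most $4k_m=4\cdot2^{Du}k_{m+Du}$ points. This proves the outer inclusion with factor $5\cdot2^{Du}$ at all levels $l\ge Du$. At smaller levels it is trivial, because $5\cdot2^{Du}k_l>n$.

**Choice of $K$.** The total failure probability is at most $\delta/2+M^{O(D)}/K$. Since $1/M\le\delta/2$, some $K=M^{O(D)}$ makes this at most $\delta$. Both factors are then at most $5K^{D(20D+1)}=M^{O(D^3)}$. ■

## References

S. Arya, D. Mount, N. Netanyahu, R. Silverman, and A. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *Journal of the ACM*, 1998.

M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

J. L. Bentley. Multidimensional binary search trees used for associative searching. *Communications of the ACM*, 1975.

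S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.

S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. *ICML*, 2008.

S. Dasgupta and K. Sinha. Randomized partition trees for exact nearest neighbor search. *COLT*, 2013.

A. Dhesi and P. Kar. Random projection trees revisited. *NIPS*, 2010.

M. Dickerson, C. Duncan, and M. Goodrich. K-D trees are better when cut on the longest side. *ESA*, 2000.

J. H. Friedman, J. L. Bentley, and R. A. Finkel. An algorithm for finding best matches in logarithmic expected time. *ACM Transactions on Mathematical Software*, 1977.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

S. Kpotufe, R. Urner, and S. Ben-David. Hierarchical label queries with data-dependent partitions. *COLT*, 2015.

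J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society*, 1954.

P. Ram and K. Sinha. Revisiting kd-tree for nearest neighbor search. *KDD*, 2019.

R. Urner, S. Wulff, and S. Ben-David. PLAL: Cluster-based active learning. *COLT*, 2013.

S. Vempala. Randomly-oriented k-d trees adapt to intrinsic dimension. *FSTTCS*, 2012.

## Appendix A. Comparison with any cover

**Proof of Theorem 5.** We treat low and high dimensions separately.

**Low dimension: $D\le(\log n)^{2/7}$.** Apply Theorem 4 with confidence parameter $\delta/2$, and take $c$ large enough that $\Lambda\ge\max\{3,2\beta/\delta\}$. All but a $\delta/2$ fraction of the points lie in a ball $B(z_i,r_i)$ holding at least $\delta n/(2N)\ge\beta k_l$ points. For such a point,

$$B_{\beta k_l}(x)\subset B(x,2r_i)\subset B(z_i,3r_i).$$

The outer inclusion of Theorem 4 finishes this case.

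**High dimension: $D>(\log n)^{2/7}$.** We may assume $L\ge1$. Put $h=\lceil(\log n)^{1/7}\rceil$ and

$$a=\sqrt{\frac{2\ln(8n^2L/\delta)}D},\qquad t=\frac{(\delta/(8n^2))^{1/h}}{2\sqrt D\,L},\qquad H=\frac at,\qquad q=h\Big\lceil\frac LD\Big\rceil .$$

Then $q=O((\log n)^{6/7})$ and $1\le H\le M^{O((\log n)^{6/7})}$.

The tree uses at most $L$ axes. With probability at least $1-\delta/2$, all distinct $x,y\in X$ satisfy:

1. $|x_j-y_j|\le a\|x-y\|$ on every axis used;
2. $|x_j-y_j|\le t\|x-y\|$ on fewer than $h$ of the axes used.

Indeed, the spherical cap bound $\mathbb P(|\omega_1|>a)\le2e^{-Da^2/2}$ shows that the first property fails with probability at most $\delta/4$. By Lemma 9, the second fails with probability at most $2n^2L^h(2\sqrt D\,t)^h=\delta/4$. Fix a frame with both properties.

Say that a cell *cuts* a set $A\subset X$ if both its children meet $A$. We claim:

> $(*)$ If $A,A'\subset X$ have diameter at most $\sigma$, and $q$ cells on one path from the root cut both, then $\|x-y\|\le2H\sigma$ for all $x\in A$ and $y\in A'$.

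These cells use at least $h$ distinct axes. On each of them, the threshold is within $a\sigma$ of both $x_j$ and $y_j$, by property 1. Property 2 then gives $t\|x-y\|\le2a\sigma$, proving $(*)$.

Partition $X$ into pieces $A_i\subset B(z_i,r_i)$. Call a cell *early* if it meets a piece that fewer than $q$ of its proper ancestors cut. For a fixed piece, these cells form a subtree in which each node has fewer than $q$ branching ancestors. Each level therefore has at most $N2^{q-1}$ early cells.

Call a cell *first late* if it is not early but its parent is. There are at most $LN2^q$ such cells. Every cell that is not early is contained in one of them.

Fix a first late cell $C$. Group the pieces meeting $C$ according to the first $q$ ancestors of $C$ that cut them. There are at most $L^q$ groups. For a group $g$, let $F_g$ be the union of its pieces, and let $\rho_g$ be the largest of their radii $r_i$. By $(*)$, the diameter of $F_g$ is at most $4H\rho_g$.

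Call two groups *far* if they contain points at distance greater than $8H^2\max\{\rho_g,\rho_{g'}\}$, one from each. Following the idea of Dasgupta and Freund (2008), we count the cells that meet a far pair. By $(*)$, fewer than $q$ cells on any path cut both groups of such a pair. So at most $2^q$ cells at level $l$ meet both.

Suppose instead that a cell inside $C$ meets no far pair. Among the groups it meets, take one with the largest $\rho_g$, and a piece $A_i$ of that group with $r_i=\rho_g$. Every data point of the cell is within $8H^2r_i$ of $A_i$, and hence lies in $B(z_i,9H^2r_i)$.

Consequently, the number of level-$l$ cells whose data lie in no ball $B(z_i,9H^2r_i)$ is at most

$$N2^q+LN2^q\cdot L^{2q}2^q\le N(2L)^{2q+1}.$$

Choose $c$ so that $\Lambda\ge\max\{9H^2,\,8(2L)^{2q+1}/\delta\}$. Each cell holds at most $4n2^{-l}$ points, and $2^l\ge\Lambda N$. These cells therefore hold at most $\delta n/2$ points. ■

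## Appendix B. Labeling error and number of queries

**Proof of Theorem 6.** No point is queried twice. So there are at most $n$ queries and at most $n$ purity tests.

*Error.* Fix the labeling. Suppose that a label is wrong on more than an $\epsilon$ fraction of the points of $Z$ in a cell. Conditionally on the past, the test accepts that label with probability at most $e^{-\epsilon s/8}$. This is the Chernoff bound, which remains valid without replacement (Hoeffding, 1963).

The probability that this ever happens is at most $2ne^{-\epsilon s/8}\le\delta$. The sets labeled by different tests are disjoint, so otherwise there are at most $\epsilon n$ errors.

*Queries.* The labels of the points in $Z$ have never been inspected. Given the past, they are therefore still independent with means $\eta(x)$. If the points of $Z$ in a cell form a clean set, the Chernoff bound shows that its test fails with probability at most $e^{-\epsilon s/12}$. So, except with probability $\delta/4$, every such test succeeds.

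Let $l^*=\lceil\log(\Lambda N)\rceil$, and consider a pass at this level that does not stop. Since $|Z|\ge8s2^{l^*}$, Theorem 5 applies to $Z$, with the same cover and a factor no larger than $\Lambda$.

Call the pass *good* if at least three quarters of $Z$ lies in cells whose points of $Z$ fit in a single ball $B(z_i,\Lambda r_i)$. By Theorem 5 and Markov's inequality, each pass is good with conditional probability at least $3/4$.

If a pass is good and $|Z|\ge4b$, then at least half of $Z$ lies in cells whose points of $Z$ fit in a clean ball. All these points are removed.

By the Azuma–Hoeffding inequality, except with probability $e^{-p/8}\le\delta/4$, the algorithm either stops by the end of level $l^*$ or makes at least $p/2>\log n$ good passes there. In the second case, at most $4b$ points remain.

The tests through level $l^*$ cost at most $2ps2^{l^*}$ queries, and stopping by then costs at most $8s2^{l^*}$ more. All later work costs at most $4b$. The total is at most

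$$(2p+8)\,s\cdot2\Lambda N+4b,$$

which is the stated bound. ■
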